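# An Adaptive Test of a Multivariate Point Null That Is Unbiased at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies with many covariates often begin by testing whether any covariate is associated with the outcome. Elder, Carone, Gilbert and Luedtke proposed a general test that chooses among several norms of a vector of estimates. They proved that it is consistent and that its limiting power against local alternatives exceeds its level. We turn this limiting guarantee into an exact one. We construct a randomized correction of their test whose rejection probability equals $\alpha$ under every null distribution and exceeds $\alpha$ under every alternative, at a fixed sample size and in a nonparametric model. The corrected and original tests agree with probability tending to one, so no local power is lost. The construction applies when the null hypothesis is the zero set of a parameter with a bounded unbiased estimator, and this condition is necessary. For bounded means, the corrected test attains the Gaussian power function up to an error of order $n^{-1/2}$, an order that no test can improve in general.

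## 1 Introduction

An investigator who screens covariates for association with an outcome would like two guarantees. The test should reject at its nominal rate when there is no association, and it should reject more often when there is one. A test with both properties is called strictly unbiased. In nonparametric problems these properties are usually established only in the limit.

[Elder et al.] gave a general recipe for such screening. It scores a vector of estimates under several norms, keeps the best score, and calibrates that score with an estimated normal distribution. Their Theorem 1 gives consistency. Their Theorem 2 uses the inequality of [Anderson] to show that the limiting power against local alternatives exceeds $\alpha$. Neither result constrains the test at a given sample size. Even for a mean on $[-1,1]$, a normally calibrated test can have size arbitrarily close to one, because the observations that balance the mean may be too rare to appear in the sample.

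Other work on norm-based tests has enlarged the set of detectable alternatives [Kock and Preinerstorfer], and the normal approximation over convex sets has recently been sharpened [Ling, Zhilova]. An approximation with a positive additive error cannot establish unbiasedness, however, since the excess power tends to zero near the null.

The available exact methods each give something up. Studentized permutation tests are exact under independence, but only asymptotically valid under zero correlation [DiCiccio and Romano]. For a bounded mean, [Romano and Wolf] combined finite-sample validity with asymptotic efficiency. Their procedure is conservative, and a conservative test has power below $\alpha$ near the null. Exactly unbiased tests can be obtained by reducing the data to coin tosses [Lehmann, Schlag], which in general discards information. [Hoeffding, b] described the unbiased estimators of zero under moment constraints, and hence the algebraic form that a test of exact size must have. We know of no earlier test that is exactly unbiased over all laws on a bounded set and keeps the local power of the studentized test, even for a scalar mean.

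In this article we construct such a test for the adaptive procedure. Section 2 describes the parameters covered. Section 3 gives the construction, Section 4 states its guarantees, and Section 5 discusses its limitations. All proofs are in the Appendix.

## 2 Working Examples

Let $X_1,\dots,X_n$ be independent draws from a distribution $P$ in a model $\mathcal M$, and let $\psi(P)\in\mathbb R^d$. We test

$$H_0:\psi(P)=0\quad\text{versus}\quad H_1:\psi(P)\ne0,$$

and write $\mathcal M_0$ for the null model. A test is a measurable function of the data with values in $[0,1]$, interpreted as the probability of rejecting. The level $\alpha\in(0,1)$ is fixed, and $a=\min(\alpha,1-\alpha)$.

In each example below there is a symmetric measurable kernel $k$ with values in the unit ball of $\mathbb R^q$ such that

$$\mathcal M_0=\{P\in\mathcal M:\theta(P)=0\},\qquad \theta(P)=E_P\,k(X_1,\dots,X_r).\tag{1}$$

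Appending zeros to $k$ if necessary, we take $q\ge d$.

### 2.1 Correlation Parameter

Let $X=(Y,W_1,\dots,W_d)$ take values in a known bounded set, with positive variances, and let $\psi_j$ be the correlation of $Y$ and $W_j$. Then (1) holds with $r=2$ and $k$ proportional to $(y-y')(w-w')$. The null hypothesis allows any dependence between the outcome and the covariates that leaves them uncorrelated.

### 2.2 Rank Association Example

Let $\psi_j$ be Kendall's tau between $Y$ and $W_j$. The kernel has coordinates $d^{-1/2}\operatorname{sign}(y-y')\operatorname{sign}(w_j-w_j')$. Here $\mathcal M$ may contain every distribution on $\mathbb R^{d+1}$.

### 2.3 Effect Modification Example

Suppose a binary treatment $A$ is randomized with known probability $\pi\in(0,1)$, and the outcome and covariates have known bounds. Let $\psi_j$ be the least-squares slope of the individual treatment effect on $W_j$. The kernel of Section 2.1 applies with $Y$ replaced by $AY/\pi-(1-A)Y/(1-\pi)$.

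## 3 Proposed Testing Procedure

### 3.1 The adaptive test

Let $\hat\psi$ estimate $\psi$, and let $\hat\Sigma$ estimate its asymptotic covariance. A performance metric $\Gamma(x,\Sigma)$ is small when $x$ is strong evidence against the null. In [Elder et al.] it is the minimum of several metrics, one for each candidate norm. Their test is

$$T_n=I\{\Gamma(\sqrt n\,\hat\psi,\hat\Sigma)\le c_\alpha(\hat\Sigma)\},$$

where $c_\alpha(\Sigma)$ is the $\alpha$-quantile of $\Gamma(\cdot,\Sigma)$ under $N(0,\Sigma)$.

### 3.2 An exact test for bounded vectors

We first treat independent, identically distributed vectors $\zeta_1,\dots,\zeta_N$ in the unit ball of $\mathbb R^q$, with mean $\mu$ and covariance $\Lambda$. Put

$$b=N^{-1/2},\qquad \xi_i=b\zeta_i,\qquad S=\sum_i\xi_i,\qquad V=\sum_i\xi_i\xi_i^\top .$$

Let $Z\sim N(0,I_q)$, and let $\phi_\sigma$ be the density of $\sigma Z$. For $f:\mathbb R^q\to[0,1]$, write $\beta_f(x)=Ef(Z+x)$. For $R\ge1$, let $\mathcal F_R$ be the class of measurable $f$ such that

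$$\beta_f(0)=\alpha,\qquad \beta_f(x)\ge\alpha\ \text{ for all }x,\qquad f(z)=1\ \text{ for }|z|>R.$$

Fix $f\in\mathcal F_R$ and $\lambda\in(0,1)$. We will correct the test $f(V^{-1/2}S)$.

The idea is to approximate $f(V^{-1/2}S)-\alpha$ by a sum $\sum_{i\ne j}\xi_i^\top B_{ij}\xi_j$ in which $B_{ij}$ does not involve observations $i$ and $j$. The expectation of such a sum contains two factors of $\mu$, so it vanishes to second order on the null. This is a second-order version of the form in [Hoeffding, b]. We obtain $B_{ij}$ by applying twice the Ornstein–Uhlenbeck solution of Stein's equation [Barbour, Götze]. The main difficulty is to keep the resulting test in $[0,1]$ for every possible sample.

The construction uses constants $K\ge1$, $K'$ and $N_0$. They depend only on $(q,\alpha,R,\lambda)$ and are chosen in the Appendix. Suppose first that $N\ge N_0$.

**Smoothing.** For $0\le u<1$, let $f_u=f*\phi_{\sqrt{1-u^2}}$. Put $\sigma_j=2^{-j}$ and $\rho_j=(1-\sigma_j^2)^{1/2}$. Let $J$ be the largest integer with $\sigma_J\ge2Kb$; the choice of $N_0$ ensures $J\ge1$. Set $w_j=Kb/\sigma_j$ for $0\le j<J$, and $w_J=1-\sum_{j<J}w_j$. Summing geometric series gives

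$$w_j\ge Kb/\sigma_j\quad(0\le j\le J),\qquad \sum_jw_j\sigma_j^2\le6Kb.\tag{2}$$

Define

$$g_j(z)=f_{\rho_j}(\rho_jz),\qquad g=\sum_jw_jg_j,\qquad H(z)=\sum_jw_j\int_0^{\rho_j}(\rho_j-u)\,(\nabla^2f_u)(uz)\,du.$$

**Leaving out pairs.** Fix a smooth function $\chi$ from symmetric matrices to $[0,1]$. Let it equal one when the least eigenvalue is at least $\lambda/2$, and zero when that eigenvalue is at most $\lambda/4$. Put

$$B(s,V)=\chi(V)\,V^{-1/2}H(V^{-1/2}s)V^{-1/2},$$

$$Q=\sum_{i\ne j}\xi_i^\top B\big(S-\xi_i-\xi_j,\;V-\xi_i\xi_i^\top-\xi_j\xi_j^\top\big)\,\xi_j .$$

Any expression multiplied by $\chi(V)$ is read as zero when $\chi(V)=0$.

**Adding a positive term.** Let $\ell$ be the largest odd integer not exceeding $N/2$. Independently round each coordinate $\zeta_{ij}$ to a random sign with conditional mean $\zeta_{ij}$. For each coordinate, multiply the majority sign among observations $1,\dots,\ell$ by the majority sign among observations $\ell+1,\dots,2\ell$. Let $Q_0\in[-1,1]$ be the average of this product over coordinates and over the rounding. These are the devices of [Lehmann] and [Schlag].

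With $\varepsilon=K'b$, the corrected test is

$$\tau_N=(1-\varepsilon)(\alpha+Q)+\varepsilon(\alpha+aQ_0).\tag{3}$$

For $2\le N<N_0$, we set $\tau_N=\alpha+aQ_0$.

### 3.3 The corrected adaptive test

Under a null distribution $P_0$, put

$$k_1(x)=rE_{P_0}k(x,X_2,\dots,X_r),\qquad \Omega=\operatorname{Cov}_{P_0}k_1(X).$$

In our examples the usual estimator $\hat\psi$ has influence function $Dk_1$ for a matrix $D$. Let $\hat L$ be an estimator of $L=D\Omega^{1/2}$ computed from the first $\lfloor\sqrt n\rfloor$ observations. If its rank is less than $d$, replace it by a fixed matrix of rank $d$.

Split the remaining observations into $N$ blocks of size $m$, discarding fewer than $m$ observations. Here $m=m_n$ tends to infinity slowly, as specified in Section 6.4. Let $U_i$ be the U-statistic with kernel $k$ in block $i$. Let the $e_i$ be independent of the data and of each other, and uniform on $\{\pm q^{-1/2}\}^q$. Apply Section 3.2 with

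$$\zeta_i=\tfrac12(U_i+e_i/m),\qquad R=m,\qquad \lambda=1/(4qm^2),$$

$$f(z)=1-I\{|z|\le m,\ \Gamma(\hat Lz,\hat L\hat L^\top)>\hat c\},\tag{4}$$

where $\hat c$ is the least number for which $\beta_f(0)=\alpha$. The test $T_n^*$ is the average of $\tau_N$ over the $e_i$.

## 4 Theoretical Results

### 4.1 Exact unbiasedness of the adaptive test

We use the following conditions, in which $\Sigma$ ranges over positive definite matrices.

1. $\Gamma$ is real-valued and jointly continuous.
2. For each $\Sigma$, the law of $\Gamma(\cdot,\Sigma)$ under $N(0,\Sigma)$ has no atoms.
3. For each $\Sigma$, the function $\Gamma(\cdot,\Sigma)$ is even and has convex superlevel sets.
4. The null model has the form (1).

Conditions 1–3 are the continuity and shape conditions of [Elder et al.], who verify them for their two metrics. A metric that is infinite at the origin can be replaced by $\Gamma/(1+\Gamma)$ without changing the test. One further condition is needed only to compare $T_n^*$ with $T_n$ at a given $P_0\in\mathcal M_0$.

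5. Under $P_0$, we have $\sqrt n\,\hat\psi=Dn^{-1/2}\sum_ik_1(X_i)+o_P(1)$, the matrix $\Sigma=D\Omega D^\top$ is nonsingular, and $\hat\Sigma$ and $\hat L$ are consistent.

In the examples of Section 2, the usual plug-in estimators satisfy Condition 5 whenever $\Omega$ is nonsingular.

**Theorem 1.** *Suppose Conditions 1–4 hold, and let $t_n\to0$ with $\sqrt n\,t_n\to\infty$. The tests $T_n^*$ can be chosen to have the following properties.*

*(a) For every $n\ge2r$ and every $P\in\mathcal M$,*

$$E_PT_n^*=\alpha\ \text{ if }\psi(P)=0,\qquad E_PT_n^*>\alpha\ \text{ if }\psi(P)\ne0.$$

*(b) $E_PT_n^*\to1$ uniformly over $\{P:|\theta(P)|\ge t_n\}$. In particular, $T_n^*$ is consistent against every fixed alternative.*

*(c) If Condition 5 holds at $P_0\in\mathcal M_0$, then $E|T_n^*-T_n|\to0$ under $P_0$ and under every sequence of alternatives contiguous to $P_0$.*

Part (a) replaces local asymptotic unbiasedness by strict unbiasedness against all alternatives in finite samples. Parts (a) and (b) need no regular estimator, no consistent covariance estimator, and no nonsingularity assumption. By part (c), the corrected test has the same limiting local power as the original.

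### 4.2 Accuracy of the correction

Theorem 1 rests on the following result, which does not require a convex acceptance region.

**Theorem 2.** *There are constants $c,C>0$, depending only on $(q,\alpha,R,\lambda)$, such that the following holds for every $f\in\mathcal F_R$ and $N\ge2$. The function $\tau_N$ takes values in $[0,1]$. For every law on the unit ball, $E\tau_N=\alpha$ if $\mu=0$, and*

$$E\tau_N\ge\alpha+cN^{-1/2}\min(1,N|\mu|^2).$$

*If also $\Lambda\succeq\lambda I$, then*

$$\big|E\tau_N-\beta_f(\sqrt N\Lambda^{-1/2}\mu)\big|\le CN^{-1/2}\min(1,N|\mu|^2).\tag{5}$$

The error in (5) has the usual Berry–Esseen order, and it vanishes quadratically on the null.

### 4.3 Limits to further improvement

**Theorem 3.**

*(a) If, for some $n$, a test has the property in Theorem 1(a), then Condition 4 holds.*

*(b) Let $\psi(P)=E_Pu(X)$ with $u$ unbounded. Suppose $\mathcal M_0$ contains a finitely supported $P_0$ with $\operatorname{Cov}_{P_0}u(X)$ nonsingular. Suppose also that, for each finitely supported $P$, the mixture $(1-t)P_0+tP$ lies in $\mathcal M$ for all small $t>0$. Then no test has the property in Theorem 1(a), for any $n$.*

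*(c) Let $q=1$ and $\lambda\in(0,1)$, and let $f$ be the two-sided level-$\alpha$ normal test. Every sequence of tests $\tau_N'$ satisfies*

$$\liminf_{N\to\infty}\sqrt N\,\sup\big|E\tau_N'-\beta_f(\sqrt N\Lambda^{-1/2}\mu)\big|>0,$$

*where the supremum is over laws on $[-1,1]$ with $\Lambda\ge\lambda$.*

Part (b) is a variant of the arguments of [Bahadur and Savage] and [Hoeffding, b]. We include it because it shows that moment bounds cannot replace boundedness of the kernel.

## 5 Discussion

For null hypotheses of the form (1), exact size and strict unbiasedness cost no local asymptotic power. For a bounded mean, applying Theorem 2 to $(\zeta_i-\mu_0)/2$ for each candidate value $\mu_0$ also gives randomized confidence regions. They cover the true mean with probability exactly $1-\alpha$, and each false value with smaller probability.

The class of parameters is narrower than in [Elder et al.]. It includes their correlation example for bounded variables, but we make no claim for their log-linear and logistic examples. Theorem 3(a) shows that a finite-sample result of this kind cannot go beyond Condition 4.

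The correction is randomized. This cannot be avoided in general: for a mean, exact size under the point mass at zero forces the value $\alpha$ on the all-zero sample. We have kept the dimension fixed and have not evaluated the constants, so the sample size at which the correction becomes small in practice remains to be studied.

## 6 Appendix

In Sections 6.1–6.3, $C$ denotes a constant depending only on $(q,\alpha,R,\lambda)$. It does not depend on $K$ until $K$ is fixed in Lemma 6. We enlarge $N_0$ whenever needed. Write $\langle z\rangle=1+|z|$ and $v=\min(g,1-g)$. Since $g_0\equiv\alpha$, (2) gives

$$v(z)\ge aKb.\tag{6}$$

The function $1-f$ is bounded by one and vanishes outside the ball of radius $R$. Differentiating the Gaussian kernel therefore gives, for $1\le p\le5$ and $\sigma=\sqrt{1-u^2}$,

$$|\nabla^pf_u(y)|\le C\sigma^{-p}\exp\{-(|y|-R)_+^2/(8\sigma^2)\}.\tag{7}$$

### 6.1 The Gaussian equation

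Define

$$G(z)=\sum_jw_j\int_0^{\rho_j}(\nabla f_u)(uz)\,du.$$

The divergence of a matrix field is taken row by row.

**Lemma 4.** *We have $Hz-\operatorname{div}H=G$ and*

$$z^\top Hz-2z^\top\operatorname{div}H+\operatorname{div}\operatorname{div}H-\operatorname{tr}H=g-\alpha.\tag{8}$$

*Moreover, for every $x$,*

$$x^\top E[H(Z+x)]\,x=\beta_g(x)-\alpha=\sum_jw_j\{\beta_f(\rho_jx)-\alpha\}\ge0.\tag{9}$$

*Proof.* Gaussian convolution gives $E(\nabla^pf_u)(u(Z+x))=\nabla^p\beta_f(ux)$ for $p\ge0$. Also $\nabla\beta_f(0)=0$, because zero minimizes $\beta_f$. Integration by parts in $u$ yields

$$E[H(Z+x)]\,x=\sum_jw_j\int_0^{\rho_j}\nabla\beta_f(ux)\,du=EG(Z+x).$$

Taking the inner product with $x$ gives $x^\top EG(Z+x)=\beta_g(x)-\alpha$, and hence (9).

For bounded smooth $F$ with bounded derivatives, Gaussian integration by parts gives

$$E\big[(Z+x)_iF(Z+x)-\partial_iF(Z+x)\big]=x_i\,EF(Z+x).$$

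Thus $Hz-\operatorname{div}H$ and $G$ have the same expectation under every $N(x,I)$. The same is true of $z^\top G-\operatorname{div}G$ and $g-\alpha$. These functions are continuous and grow at most linearly, so completeness of the normal location family makes both pairs equal pointwise. Substituting the first identity into the second gives (8). □

**Lemma 5.** *For $l=0,1$,*

$$|\nabla^lH(z)|+|\nabla^l(H(z)z)|\le C\langle z\rangle^{-l-1}.\tag{10}$$

*For $0\le l\le3$ and $|z'-z|\le C_0b$,*

$$\langle z\rangle^{l+1}|\nabla^lH(z')|\le C\,\frac{v(z)}{Kb},\tag{11}$$

*where $C$ may also depend on $C_0$.*

*Proof.* Since $\sum_jw_j(\rho_j-u)_+\le1-u$,

$$|\nabla^lH(z)|\le\int_0^{\rho_J}(1-u)\,u^l\,|(\nabla^{l+2}f_u)(uz)|\,du.\tag{12}$$

Suppose $|z|\ge4R$ and apply (7). The range $u\le1/2$ contributes at most

$$C\int_0^\infty u^le^{-(u|z|-R)_+^2/8}\,du\le C|z|^{-l-1}.$$

For $u\ge1/2$ we have $u|z|-R\ge|z|/4$, so the bound in (7) at $y=uz$ is at most $C|z|^{-p}$. The same argument applies to $G$, with $p=l+1$. Hence

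$$|\nabla^lH(z)|+|\nabla^lG(z)|\le C|z|^{-l-1}\qquad(|z|\ge4R,\ 0\le l\le3).\tag{13}$$

Together with $Hz=G+\operatorname{div}H$, this proves (10) for $|z|\ge4R$. For $|z|<4R$, use (7), (12) and the finiteness of $\int_0^1(1-u)(1-u^2)^{-3/2}du$.

If $|z'|\ge4R$, then (11) follows from (6) and (13). Suppose $|z'|<4R$, and consider (12) at $z'$. The range where $\sigma=\sqrt{1-u^2}\ge1/2$ contributes at most $C$, which suffices by (6).

Divide the remaining range into the intervals where $\sigma_{j+2}\le\sigma\le\sigma_{j+1}$, for $0\le j\le J-2$. On the $j$th interval,

$$|uz'-\rho_jz|\le4R\sigma_j^2+C_0b\le C\sigma_j .$$

Because $\sigma_j/4\le\sigma\le\sigma_j/2$, it follows that for all $y$ and $1\le p\le5$,

$$|\nabla^p\phi_\sigma(uz'-y)|\le C\sigma_j^{-p}\phi_{\sigma_j}(\rho_jz-y).$$

Integrating against $f(y)$, and separately against $1-f(y)$, gives

$$|(\nabla^pf_u)(uz')|\le C\sigma_j^{-p}\min\{g_j(z),1-g_j(z)\}.$$

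The integral of $1-u$ over this interval is at most $\sigma_j^4$, and $p=l+2\le5$. By (2), these intervals together contribute at most

$$C\sum_j\sigma_j^{-1}\min\{g_j(z),1-g_j(z)\}\le\frac{C}{Kb}\sum_jw_j\min\{g_j(z),1-g_j(z)\}\le\frac{Cv(z)}{Kb}.$$

Since $\langle z\rangle$ is bounded in this case, (11) follows. □

### 6.2 The correction is a test

**Lemma 6.** *The constants $K$ and $N_0$ can be chosen so that the following holds for every sample. If $\lambda_{\min}(V)\le\lambda/4$, then $Q=0$. Otherwise, with $z=V^{-1/2}S$,*

$$|Q-\chi(V)\{g(z)-\alpha\}|\le a\,v(z).\tag{14}$$

*In particular, $0\le\alpha+Q\le1$.*

*Proof.* Removing observations decreases $V$, which proves the first assertion. For the second, note that

$$|\xi_i|\le b,\qquad\sum_i|\xi_i|^2\le1,\qquad\sum_i|\xi_i|^3\le b,\qquad|S|\le\min(1/b,|z|).$$

Take $N_0$ large enough that $2b^2\le\lambda/8$. If $|s'-S|\le2b$ and $\|V'-V\|\le2b^2$, then $V'\succeq\lambda I/8$ and

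$$|V'^{-1/2}s'-z|\le C(b+b^2|S|)\le C_0b.$$

On this neighborhood, the derivatives of $(s',V')\mapsto V'^{-1/2}s'$ of order at most three are $O(\langle z\rangle)$. By the chain rule and (11), the derivatives of $B$ of order at most three are therefore bounded there by

$$\Theta=\frac{Cv(z)}{Kb\langle z\rangle}.$$

Let $\eta_i=(\xi_i,\xi_i\xi_i^\top)$ and $\Delta_iF=F(\cdot-\eta_i)-F$. Let $\partial_{\xi_i}$ denote differentiation in $s$ in the direction $\xi_i$. At the point $(S,V)$, Taylor's theorem gives

$$\Delta_iB=-\partial_{\xi_i}B+O(\Theta|\xi_i|^2),\qquad \Delta_i\Delta_jB=\partial_{\xi_i}\partial_{\xi_j}B+O(\Theta b|\xi_i||\xi_j|),$$

and $B((S,V)-2\eta_i)=B+O(\Theta b)$.

Now use the identity

$$B((S,V)-\eta_i-\eta_j)=B+\Delta_iB+\Delta_jB+\Delta_i\Delta_jB.$$

Sum over all pairs and subtract the diagonal. Since $B$ is symmetric,

$$\begin{aligned}Q&=S^\top BS+2\sum_jS^\top(\Delta_jB)\xi_j+\sum_{i,j}\xi_i^\top(\Delta_i\Delta_jB)\xi_j-\sum_i\xi_i^\top B((S,V)-2\eta_i)\xi_i\\&=S^\top BS-2\sum_jS^\top(\partial_{\xi_j}B)\xi_j+\sum_{i,j}\xi_i^\top(\partial_{\xi_i}\partial_{\xi_j}B)\xi_j-\operatorname{tr}(VB)+O(\Theta b\langle z\rangle).\end{aligned}$$

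The vectors $y_i=V^{-1/2}\xi_i$ satisfy $\sum_iy_iy_i^\top=I$. The four main terms therefore equal $\chi(V)$ times the four terms on the left of (8). The remainder is at most $C_1v(z)/K$, with $C_1$ independent of $K$. Choosing $K=\max(1,C_1/a)$ proves (14).

Finally, $\alpha+\chi(g-\alpha)$ lies between $\alpha$ and $g$, while $av\le\min(\alpha,1-\alpha,g,1-g)$. Hence $0\le\alpha+Q\le1$. □

### 6.3 Proof of Theorem 2 (Bounded Vectors)

We use the following consequence of Theorem 1 of [Bonis]. A normalized sum of $N$ independent copies of a centered vector $\zeta\in\mathbb R^q$ with identity covariance is within $C_q(E|\zeta|^4)^{1/2}N^{-1/2}$ of $N(0,I)$ in the 2-Wasserstein distance.

Put $h=\sqrt N\mu$ and $\omega=\min(1,|h|^2)$.

**Lemma 7.** *If $\mu=0$, then $EQ=0$. For every law, $EQ\ge-C_2b\omega$, where $C_2$ depends only on $(q,\alpha,R,\lambda)$. If $\Lambda\succeq\lambda I$, then*

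$$|\alpha+EQ-\beta_f(\Lambda^{-1/2}h)|\le Cb\omega.$$

*Proof.* Let $(S',V')$ be $(S,V)$ with two observations removed. By independence,

$$EQ=(1-1/N)\,h^\top E[B(S',V')]\,h.\tag{15}$$

This proves the first assertion. For the others we distinguish two cases.

*Case 1: $|h|^2\le1/b$.* Set $F(y,V)=h^\top B(h+y,V)h$. We claim that, for $0\preceq V\preceq I$,

$$|F|+|\nabla_{y,V}F|\le C\omega\langle y\rangle^2.\tag{16}$$

For $|h|\le1$, this holds because (10) bounds $B$ and its first derivatives. For $|h|>1$, put $z=V^{-1/2}(h+y)$ and $\tilde y=V^{-1/2}y$. Then

$$F=\chi(V)\{z^\top H(z)z-2\tilde y^\top H(z)z+\tilde y^\top H(z)\tilde y\}.$$

By (10), each of $z^\top Hz$, $Hz$ and $H$ is bounded and has gradient $O(\langle z\rangle^{-1})$. On the support of $\chi$, the first derivatives of $z$ and $\tilde y$ in $(y,V)$ are $O(\langle z\rangle)$ and $O(\langle y\rangle)$, respectively. This proves (16).

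Let $Y=S'-h$. Boundedness of the observations gives $E\langle Y\rangle^4\le C$. Also $EV'=(1-2/N)(\Lambda+\mu\mu^\top)$ and $|\mu|^2\le b$, so $E\|V'-\Lambda\|^2\le Cb^2$. By (15), (16) and the Cauchy–Schwarz inequality,

$$|EQ-EF(Y,\Lambda)|\le Cb\omega.$$

If $\chi(\Lambda)=0$, then $F(\cdot,\Lambda)=0$ and the lower bound on $EQ$ follows.

Otherwise $\Lambda\succeq\lambda I/4$. Write $Y=b\sum_{i\le N-2}(\zeta_i-\mu)-2b\mu$. The Wasserstein bound, applied to the vectors $\Lambda^{-1/2}(\zeta_i-\mu)$, gives a coupling with $E|Y-\Lambda^{1/2}Z|^2\le Cb^2$. Using (16) and Cauchy–Schwarz again, and then (9), we obtain

$$EQ=\chi(\Lambda)\{\beta_g(\Lambda^{-1/2}h)-\alpha\}+O(b\omega).\tag{17}$$

The main term is nonnegative, which proves the lower bound.

Since $\beta_f=f_0$ and $\nabla\beta_f(0)=0$, (7) gives $|x^\top\nabla\beta_f(x)|\le C\min(1,|x|^2)$. Consequently,

$$|\beta_f(\rho x)-\beta_f(x)|\le C(1-\rho)\min(1,|x|^2)\qquad(0\le\rho\le1).\tag{18}$$

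For $|x|\le1$ or $\rho\ge1/2$, this follows by integrating along the ray. Otherwise it follows from $0\le\beta_f\le1$. As $1-\rho_j\le\sigma_j^2$, (2) and (18) give

$$|\beta_g(x)-\beta_f(x)|\le Cb\min(1,|x|^2).$$

When $\Lambda\succeq\lambda I$ we have $\chi(\Lambda)=1$, so the last assertion follows from (17).

*Case 2: $|h|^2>1/b$.* Here $\omega=1$. By Chebyshev's inequality, $|S|\ge|h|/2$ except with probability at most $4b$. For $|z|\ge b^{-1/2}/2$,

$$1-g(z)\le w_0+\max_{j\ge1}\Pr(|\rho_jz+\sigma_jZ|\le R)\le Cb.$$

Lemma 6 now gives $EQ=(1-\alpha)E\chi(V)+O(b)$, which is at least $-Cb$.

If $\Lambda\succeq\lambda I$, then $EV\succeq\lambda I$, and Chebyshev's inequality gives $\Pr(\chi(V)\ne1)\le Cb^2$. Also $\beta_f(\Lambda^{-1/2}h)\ge1-Cb$, because $|\Lambda^{-1/2}h|\ge|h|$. This proves the last assertion. □

*Proof of Theorem 2.* Let $M_\ell(t)$ be the expected majority of $\ell$ independent signs with mean $t$. It is an odd function, and

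$$M_\ell'(t)=\ell\binom{\ell-1}{(\ell-1)/2}2^{-(\ell-1)}(1-t^2)^{(\ell-1)/2}.$$

By Stirling's formula, $|M_\ell(t)|$ lies between absolute positive multiples of $\min(1,\sqrt\ell\,|t|)$. The two groups of observations are independent, so $EQ_0=q^{-1}\sum_jM_\ell(\mu_j)^2$. Hence, for some $c_0>0$,

$$c_0\omega\le EQ_0\le C\omega.\tag{19}$$

Set $K'=(C_2+1)/(ac_0)$, and enlarge $N_0$ so that $\varepsilon\le1$. For $N\ge N_0$, Lemma 6 shows that (3) is a convex combination of two tests. Lemma 7 and (19) give exact size, the bound $E\tau_N-\alpha\ge b\omega$, and (5). For the last of these we also use $|EQ|\le C\omega$, which follows from Lemma 7 and (18) with $\rho=0$.

For $N<N_0$, all the assertions follow from (18) and (19) after adjusting $c$ and $C$. □

### 6.4 Proof of Theorem 1 (Exact Unbiasedness)

*Choice of $m$.* Call an integer $m\ge r$ admissible for $n$ if

$$\Pr(|Z|>m)<\alpha,\qquad N\ge N_0,\qquad (K+K'+C+m^2)\,b\le1/m,\qquad\sqrt N\,t_n\ge4m.$$

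Here $K$, $K'$, $N_0$ and the constant $C$ of (5) are those for $R=m$ and $\lambda=1/(4qm^2)$. Each sufficiently large fixed $m$ is admissible for all large $n$, and every admissible $m$ is at most $n^{1/6}$. Let $m_n$ be the largest admissible value. Then $m_n\to\infty$ and $m_nN/n\to1$, and the choice does not depend on $P$.

For the finitely many $n\ge2r$ with no admissible value, define

$$T_n^*=\alpha+a\,k(X_1,\dots,X_r)^\top k(X_{r+1},\dots,X_{2r}).$$

This test has expectation $\alpha+a|\theta(P)|^2$.

*Part (a).* Condition 2 and $\Pr(|Z|>m)<\alpha$ ensure that $\hat c$ exists. By Condition 3, the acceptance set in (4) is convex and symmetric. The theorem of [Anderson] states that translating such a set cannot increase its standard Gaussian measure. Thus $f\in\mathcal F_m$ for every value of $\hat L$.

Given the first $\lfloor\sqrt n\rfloor$ observations, the $\zeta_i$ are independent and identically distributed in the unit ball, with mean $\theta(P)/2$ and covariance $\Lambda\succeq\lambda I$. Apply Theorem 2 conditionally and take expectations.

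*Part (b).* If $|\theta(P)|\ge t_n$, then $|\sqrt N\Lambda^{-1/2}\mu|\ge\sqrt N t_n/2\ge2m$. By (5), the power is at least $\Pr(|Z|<m)-1/m$, which tends to one.

*Part (c).* Work under $P_0$. The projection formula of [Hoeffding, a] writes $U_i$ as the average of $k_1$ over block $i$, plus a centered remainder with second moment $O(m^{-2})$. Since the blocks are independent and $mN/n\to1$,

$$2\sqrt m\,S=n^{-1/2}\sum_{i=1}^nk_1(X_i)+o_P(1),\qquad 4m\Lambda\to\Omega.$$

Also $\|V-\Lambda\|=O_P(b)=o_P(\lambda)$. Hence $4mV\to\Omega$ in probability, and with probability tending to one we have $V\succeq\Lambda/2$ and $\chi(V)=1$. Since $E(S^\top\Lambda^{-1}S)=q$, the vector $z=V^{-1/2}S$ is bounded in probability. The identity $2\sqrt m\,S=(4mV)^{1/2}z$ and Condition 5 then give

$$\hat Lz=\sqrt n\,\hat\psi+o_P(1).$$

Independently of everything else, draw $Z$ and an index $j$ with probabilities $w_j$. Put $z^*=\rho_jz+\sigma_jZ$. The conditional mean of $f(z^*)$ is $g(z)$, and (2) gives $z^*-z=o_P(1)$. By Condition 1,

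$$\Gamma(\hat Lz^*,\hat L\hat L^\top)-\Gamma(\sqrt n\,\hat\psi,\hat\Sigma)=o_P(1),$$

and both terms converge in law to $\Gamma(LZ,\Sigma)$.

The distribution function of this limit is continuous by Condition 2. It takes the value $\alpha$ at exactly one point, because $\Gamma(\cdot,\Sigma)$ is continuous on a connected space and $N(0,\Sigma)$ has full support. By Condition 1, the estimated distribution functions converge to it uniformly in probability. The threshold $\hat c$ is an estimated quantile at a level between $\alpha-\Pr(|Z|>m)$ and $\alpha$. Therefore both $\hat c$ and $c_\alpha(\hat\Sigma)$ converge in probability to $c_\alpha(\Sigma)$.

Since also $\Pr(|z^*|>m)\to0$, we conclude that

$$E\big[|g(z)-T_n|;\ \chi(V)=1\big]=\Pr\{f(z^*)\ne T_n,\ \chi(V)=1\}\to0.$$

As $T_n\in\{0,1\}$, we have $v(z)\le|g(z)-T_n|$. On the event $\chi(V)=1$, (3) and (14) thus give

$$|\tau_N-T_n|\le2|g(z)-T_n|+\varepsilon.$$

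Averaging over the $e_i$ proves $E_{P_0}|T_n^*-T_n|\to0$. The difference is bounded, so contiguity transfers this convergence to local alternatives. □

### 6.5 Proof of Theorem 3 (Limits to Further Improvement)

*Part (a).* Take $r=n$, and let $k$ be the symmetrization of the test minus $\alpha$, with zeros appended.

*Part (b).* Suppose such a test exists. Let $P$ be any finitely supported law with $E_Pu=0$. The rejection probability under $(1-t)P_0+tP$ is a polynomial in $t$ that equals $\alpha$ for all small $t>0$. It therefore equals $\alpha$ at $P$, whether or not $P\in\mathcal M$.

For small $y$, define

$$dP_y=\{1+y^\top(\operatorname{Cov}_{P_0}u)^{-1}u\}\,dP_0,$$

so that $E_{P_y}u=y$. Choose points $x_j$ with $|u(x_j)|\to\infty$ such that $s_j=u(x_j)/|u(x_j)|$ converges to a unit vector $s$. For small $\delta>0$, the mixture assumption gives $P_{-\delta s}\in\mathcal M$.

Put $p_j=\delta/(\delta+|u(x_j)|)$. Mix $P_{-\delta s_j}$, with weight $1-p_j$, and the point mass at $x_j$, with weight $p_j$. These laws are finitely supported, give $u$ mean zero, and converge to $P_{-\delta s}$ in total variation. The power at the alternative $P_{-\delta s}$ is therefore $\alpha$, a contradiction.

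*Part (c).* Write $f(z)=I\{|z|>z_0\}$ and $\phi=\phi_1$. For $t>0$, put $h_1=2t$, $h_2=-t$ and $p_i(z)=e^{h_iz-h_i^2/2}$. Choose $a_1,a_2$ so that

$$u=1-a_1p_1-a_2p_2$$

vanishes at $\pm z_0$. Solving these two equations shows that $a_1,a_2>0$. It also shows that $a_1p_1(z_0)$ and $a_2p_2(-z_0)$ tend to one exponentially fast as $t\to\infty$. Thus $u$ is concave and is positive exactly on $(-z_0,z_0)$, and

$$\mathcal I=-\big[zu'(z)+u''(z)\big]_{-z_0}^{z_0}=3t^2+z_0t+o(1).$$

Fix $t$ such that $\mathcal I>0$.

Let $P_0$ be a nonlattice law on $[-1,1]$ with mean zero, variance $s^2>\lambda$ and skewness $\kappa<0$. Let $P_i$ be its exponential tilt by $\exp(bh_i\zeta/s)$. For large $N$, the variance under $P_i$ exceeds $\lambda$. Expanding the cumulant generating function shows that $\sqrt N\Lambda^{-1/2}\mu=h_i+O(b^2)$ under $P_i$. It also shows that the likelihood ratio of the sample is

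$$p_{i,N}(S/s),\qquad p_{i,N}=p_i\cdot\{1-\kappa bh_i^3/6+O(b^2)\}.$$

Put $u_N=1-\sum_ia_ip_{i,N}$. On compact sets, $u_N=u-\kappa bu'''/6+O(b^2)$. The functions $(u_N)_+$ have uniformly bounded support and variation.

By the Edgeworth theorem for nonlattice laws [Feller, Section XVI.4, Theorem 1], the distribution function of $S/s$ under $P_0$ differs uniformly by $o(b)$ from that of the signed density $\phi-\kappa b\phi'''/6$. Hence

$$\begin{aligned}E_0(u_N)_+(S/s)&=Eu_+(Z)-\frac{\kappa b}{6}\int_{-z_0}^{z_0}(u\phi'''+u'''\phi)+o(b)\\&=Eu_+(Z)+\frac{\kappa b}{6}\phi(z_0)\mathcal I+o(b).\end{aligned}$$

The second line uses $u\phi'''+u'''\phi=(u\phi''-u'\phi'+u''\phi)'$.

Every test satisfies

$$E_0(1-\tau_N')-\sum_ia_iE_i(1-\tau_N')=E_0\big[(1-\tau_N')\,u_N(S/s)\big]\le E_0(u_N)_+(S/s),$$

whereas

$$\{1-\beta_f(0)\}-\sum_ia_i\{1-\beta_f(h_i)\}=Eu_+(Z).$$

Since $\kappa\mathcal I<0$, for all large $N$ at least one of the three rejection probabilities differs from its Gaussian value by a fixed positive multiple of $b$. □
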